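# Learning Random Boolean Formulas Beyond Depth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time algorithms that exactly learn random Boolean formulas of any fixed polynomial size from uniformly distributed examples. Results of this kind were known for decision trees and DNF. We handle two families of deep formulas. The first consists of complete trees of majority gates, of depth $O(\log n)$, with a random literal at each leaf. With adversarial literals this family is cryptographically hard to learn. In the second, an unknown AND/OR/NOT formula of any shape and depth is applied to random DNFs whose terms all have non-negligible influence. This covers random constant-depth formulas of Sipser type.

Each variable may occur polynomially many times. The analysis shows that a constant-size set of variables can still single out one place in the formula, so that its Fourier coefficient describes only that place.

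## 1 Introduction

Is a typical Boolean formula hard to learn? In the worst case, polynomial-size formulas can compute cryptographic primitives, and so cannot be learnt efficiently under standard assumptions [KV94], even on the uniform distribution [Kha93]. Constant-depth formulas can be learnt in quasipolynomial time [LMN93], but polynomial time is unlikely already at depth three [DV21].

The hard formulas are carefully wired, and one may hope that randomly wired ones are easier. Jackson and Servedio showed this for random decision trees [JS05] and for random DNF with a subquadratic number of terms [JS06]. Jackson, Lee, Servedio and Wan [JLSW11] handled random monotone DNF of any polynomial size, and Sellie [Sel09] gave an exact learner without monotonicity. As far as we know, the question has remained open for every larger depth.

There are two obstacles. First, a formula with $n^c$ leaves uses each variable about $n^{c-1}$ times, so the correlation of a variable with the label mixes signals from all over the tree. Second, deep formulas amplify errors. The leaves of a majority tree of depth $d$ have total influence $(3/2)^d$, which can far exceed $n$. The learner then cannot afford to ignore even the rare places where a variable happens to occur twice in a small subformula.

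The current paper overcomes both obstacles in two models. Theorem 1 learns almost all complete majority formulas of logarithmic depth. Theorem 2 extends the learnability of random DNF to formulas of arbitrary depth built on top of random DNFs. Both algorithms output a formula that agrees with the target on every input.

**Context.** *Read-once* formulas, in which no variable repeats, have long been known to be learnable. See Goldman, Kearns and Schapire [GKS93] for majority gates and Schapire [Sch94] for AND/OR gates. Such formulas have at most $n$ leaves. Random *arithmetic* formulas can be reconstructed from evaluation queries [GKQ14].

There is a parallel literature on random neural nets. Daniely, Srebro and Vardi [DSV23] learn random nets of constant depth to constant accuracy, and Das et al. [DGKP20] prove statistical query lower bounds at superlogarithmic depth. Arora, Bhaskara, Ge and Ma [ABGM14] learn sparse random generative nets, where an entire layer is observed. We use their technique of recognizing a common parent by a three-wise correlation (Section 7), and Lemma 5 is a Fourier analog of the unique neighbor property in their analysis. Locating terms through Fourier coefficients of small sets (Section 5, Step 1) is the method of [JLSW11, Sel09].

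## 2 Definitions and Results

Fix an integer $c\ge1$ and let $n$ be large. Constants may depend on $c$, and "whp" means with probability $1-O(1/n)$. The learner sees examples $(x,f(x))$ with $x$ uniform in $\{\pm1\}^n$. We write $\chi_S=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbb E_x[f\chi_S]$.

A formula is a tree with $N\le n^c$ leaves, each *labeled* by a literal $\pm x_i$. For a node $v$, let $g_v$ be the function it computes and $V_v$ the set of variables below it. The *skeleton* is the same tree with an independent uniform bit at each leaf. A node is *pivotal* if flipping its value flips the output.

*Random majority formulas.* In the model $\mathcal M(d)$ the tree is complete and ternary of depth $d$, so $N=3^d$. Every gate computes
$$\mathrm{Maj}(a_1,a_2,a_3)=\tfrac12(a_1+a_2+a_3-a_1a_2a_3),$$
and the labels are independent uniformly random literals. This is an instance of the classical growth model of random formulas [Sav90, BP05]. With adversarial labels, one can use $\pm x_1$ as constants and compute any $\mathrm{NC}^1$ function on the half-cube $x_1=1$, so the hardness result of [Kha93] applies.

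**Theorem 1.** *Let $3^d\le n^c$. There is a polynomial-time algorithm that, given $N^4\log^2n$ examples of $f\sim\mathcal M(d)$, whp outputs a majority formula of depth $d$ that computes $f$ exactly.*

*Random AND/OR formulas.* Let $G$ be a tree of AND, OR and NOT gates with unrestricted fan-in and depth. Every leaf belongs to a *term*, that is, an AND gate whose children are all leaves. In the model $\mathcal A(G)$, each term of width $w$ independently receives $w$ distinct random variables with random signs. We assume:

- **(A1)** Each term has width $w\ge(\log_2n)/c$. Its parent is an OR gate with at least $2^w$ terms of that width among its children.
- **(A2)** In the skeleton, each term is pivotal with probability at least $n^{-c}$.

**Theorem 2.** *There is a polynomial-time algorithm that, for every unknown $G$ satisfying (A1) and (A2), given $n^{O(c)}$ examples of $f\sim\mathcal A(G)$, whp outputs a formula that computes $f$ exactly.*

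The usual random DNF, with $m=n^{\Theta(1)}$ terms of width $\lfloor\log_2m\rfloor$, is the case of depth two. Assumption (A1) also holds for the Sipser formulas of [RST15], at every constant depth and every size $n^{\Theta(1)}$. Some condition like (A2) is needed for exact learning, since a term that is almost never pivotal leaves no trace in the data. When all terms are symmetric, as in Sipser formulas, the Efron–Stein inequality gives (A2) for a suitable $c$ as soon as the skeleton has variance $n^{-O(1)}$.

The exponents of the running times depend on $c$. Both algorithms use examples only to estimate expectations, so they tolerate random classification noise [Kea98].

**Algorithmic ideas.** A single variable occurs everywhere in the formula, but a constant-size set of variables taken from a small subformula occurs together nowhere else. Such a set serves as a *tag* for that subformula. We show that the rest of the formula merely rescales the Fourier coefficient of a tag (Sections 3 and 4). The coefficient of a union of tags then reveals the gate at which they meet.

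For majority formulas we must also recover the subformulas in which variables repeat. We read these from outside. The mixed derivative of a majority gate in two of its inputs is proportional to the third. So tags in the two *siblings* of a node expose its truth table, whatever repetitions it contains.

Throughout we use the following form of hypercontractivity [OD14, Chapter 10]. Let $y_1,y_2,\dots$ be independent two-valued variables of mean $0$ and variance $1$, each value having probability at least $\lambda$. For a multilinear polynomial $P=\sum_TP_T\prod_{u\in T}y_u$, put $\mathrm{Stab}_\rho(P)=\sum_T\rho^{|T|}P_T^2$. For every $q>2$ there is $\sigma=\sigma(\lambda,q)>0$ such that
$$\|P\|_q^2\le\mathrm{Stab}_{1/\sigma}(P),\qquad \mathrm{Stab}_\sigma(P)\le\|P\|_{q/(q-1)}^2.\tag{1}$$
Note that $\mathrm{Stab}_\rho$ is multiplicative over functions of disjoint variables. For $\rho\le1$, it is at most $\rho$ on any function of mean $0$ and variance $1$.

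## 3 Small Subformulas Are Nearly Independent

We cut the formula into small subformulas, called *features*. In $\mathcal A(G)$ the features are the terms, and we put $\theta=n^{-1/(2c)}$. In $\mathcal M(d)$ they are the nodes of height
$$H=\min\{d,\lfloor(\log_3n)/10\rfloor\},$$
which we call *blocks*, and we put $\theta=2^{-H}$.

When $H=d$ there is only one block and Lemmas 3, 4 and 6 are not needed. In all other cases $\theta\le n^{-1/(20c)}$. From now on $\rho=\theta^2\log n$.

Let $y_u$ be the value of feature $u$, shifted and scaled to have mean $0$ and variance $1$ in the skeleton. Thus $|y_u|\le n^c$. For a function $P$ of the features, $P_T$ and $\mathrm{Stab}_\rho(P)$ refer to its expansion in the $y_u$. In particular, $P_\emptyset$ is its mean in the skeleton.

For one fixed input $x$, the random signs of the labels give the $y_u(x)$ exactly their skeleton distribution. We need to control several inputs at once. Call $x^1,\dots,x^q$ *typical* if
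$$\Big|\frac1n\sum_i\prod_{a\in A}x^a_i\Big|\le n^{-1/3}\quad\text{for every nonempty }A\subseteq[q].$$
Independent uniform inputs are typical except with probability $2^{q+1}e^{-n^{1/3}/2}$.

**Lemma 3.** *For constant $q$, typical $x^1,\dots,x^q$ and nonempty $A\subseteq[q]$,*
$$\Big|\mathbb E_{\rm labels}\prod_{a\in A}y_u(x^a)\Big|\le\theta^{|A|}.$$
*The expectation is zero if $|A|=1$.*

*Proof.* The last claim was noted above.

Let $u$ be a term of width $w=O(\log n)$, with value $z_u\in\{0,1\}$, and let $p=2^{-w}\le\theta^2$. For nonempty $A'\subseteq A$, the inputs $x^a$ with $a\in A'$ all agree on a fraction $2^{1-|A'|}(1+O(n^{-1/3}))$ of the coordinates. Hence the term is true on all of them with probability $(1+o(1))p^{|A'|}$. Expanding the product gives $\mathbb E\prod_{a\in A}(z_u(x^a)-p)=o(p^{|A|})$. Now divide by $(p(1-p))^{|A|/2}$.

Let $u$ be a block. As a polynomial in its leaves, it has no constant term, and every coefficient is at most $2^{-H}$ in absolute value. Expand the product by choosing a monomial $T_a$ for each $a\in A$. Each leaf in $\bigcup_aT_a$ contributes a factor of absolute value at most $n^{-1/3}$. At most $\binom{3^H}{j}2^{qj}$ choices have a union of size $j$. So the expectation is at most
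$$2^{-H|A|}\big((1+2^qn^{-1/3})^{3^H}-1\big)\le2^{-H|A|}$$
in absolute value. $\square$

The next lemma lets us replace one part of the formula by its skeleton mean, whatever function of the other part multiplies it.

**Lemma 4.** *Let $\delta,C>0$ be constants. Let $P$ be a fixed function of some of the features, and let $Z$ be a function of $x$ determined by the labels of the other features. Suppose both are bounded by $n^{O(1)}$. Then with probability at least $1-n^{-C}$,*
$$\big|\mathbb E_x[ZP]-P_\emptyset\,\mathbb E_x[Z]\big|\le n^\delta\,\mathbb E_x|Z|\,\sqrt{\mathrm{Stab}_\rho(P-P_\emptyset)}+e^{-n^{1/4}}.$$

*Proof.* Condition on $Z$, assume $P_\emptyset=0$, and fix an even $q>\max(2,C/\delta)$. For $X=\mathbb E_x[ZP]$, independence of the features' labels gives
$$\mathbb E X^q=\mathbb E_{x^1,\dots,x^q}\Big[\prod_aZ(x^a)\sum_{T_1,\dots,T_q}\prod_aP_{T_a}\prod_u\mathbb E_{\rm labels}\prod_{a:\,u\in T_a}y_u(x^a)\Big].$$
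Let $\zeta_u$ be independent variables equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean $0$ and variance $2$, and all their higher moments are at least $1$. By Lemma 3 and then (1), on typical inputs the inner sum is at most
$$\mathbb E\Big(\sum_T|P_T|\,\theta^{|T|}\prod_{u\in T}\zeta_u\Big)^q\le\mathrm{Stab}_{2\theta^2/\sigma}(P)^{q/2}\le\mathrm{Stab}_\rho(P)^{q/2}$$
in absolute value. On other inputs it is at most $\|P\|_\infty^q$. Therefore
$$\|X\|_q\le\mathbb E|Z|\sqrt{\mathrm{Stab}_\rho(P)}+n^{O(1)}e^{-n^{1/3}/(2q)}.$$
By Markov's inequality, $|X|\le n^\delta\|X\|_q$ except with probability $n^{-\delta q}$. $\square$

Since $C$ is arbitrary, we may apply Lemma 4 to polynomially many pairs $(P,Z)$ at once. We always take $\delta$ sufficiently small.

## 4 Large Coefficients Have a Local Cause

Put $\tau=n^{-5c}$ and $s_0=20c$. The first lemma says that a set with $s_0$ variables from a small subformula has a negligible coefficient in any function of the rest of the formula.

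**Lemma 5.** *Let $K$ be a constant, and let $v$ be a feature or a node inside a block. Let $Z$ be determined by the labels outside $v$, with $|Z|\le1$. With probability at least $1-n^{-5c}$, every $S$ with $|S|\le K$ and $|S\cap V_v|\ge s_0$ satisfies $|\hat Z(S)|\le\tau$.*

*Proof.* By Parseval, at most $\tau^{-2}$ sets have $|\hat Z(S)|>\tau$. The set $V_v$ is independent of them, has size at most $n^{0.1}$, and has a permutation-invariant distribution. So it meets a given set of size at most $K$ in $s_0$ or more variables with probability at most $(Kn^{-0.9})^{s_0}$. The union bound gives $O(n^{-8c})$. $\square$

Conversely, every large coefficient of high enough degree points to a feature.

**Lemma 6.** *There is a constant $s>s_0$, depending only on $c$, such that for every constant $K$ the following holds whp. If $s\le|S|\le K$ and $|\hat f(S)|>\tau$, then $|S\cap V_u|\ge s_0$ for some feature $u$.*

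*Proof.* Choose a constant $M\ge2$ with $n\rho^{M/2}\le\tau/2$, and let $s=Ms_0$. Write $f=P^{\le M}+P^{>M}$ according to the degree in the features. Both parts are bounded by $n^{O(1)}$.

Suppose $S$ has fewer than $s_0$ variables in every feature. Then no $M$ features cover $S$, so $\mathbb E_x[P^{\le M}\chi_S]=0$. Also $\mathrm{Stab}_\rho(P^{>M})\le\rho^M$, so Lemma 4 with $Z=\chi_S$ gives $|\mathbb E_x[P^{>M}\chi_S]|\le\tau$. $\square$

## 5 Learning AND/OR Formulas

In this section we prove Theorem 2. Gates take values in $\{0,1\}$. Using $n^{O(c)}$ examples, the algorithm estimates all Fourier coefficients of degree at most $2s$ to within $\tau$. This error is absorbed in the $o(1)$ terms below.

Push the negations down to the terms, remove gates of fan-in one, and merge adjacent gates of the same type, leaving the terms intact. Now $G$ is an alternating AND/OR tree. Term $u$ enters it with a *polarity* $\pi_u=\pm1$, where $-1$ means negated. Let $z_u$ be the value of the term and $p_u=\mathbb Ez_u\ge n^{-c}$. Let $e_{u,i}\in\{\pm1\}$ be the value it requires of $x_i$, with $e_{u,i}=0$ for $i\notin V_u$.

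By (A1) we can partition the terms into *groups*. Each group consists of between $2^w$ and $2^{w+1}$ terms of width $w$ with the same original parent. The terms of a group are still children of one gate.

Let $W$ consist of one or two terms. Let $I_W$ indicate that every subtree hanging off the paths from $W$ to the root has its neutral value, which is $1$ under an AND and $0$ under an OR. Expand $f$ multilinearly in $(z_u)_{u\in W}$. The coefficient of $\prod_{u\in W}z_u$ is

- $\pi_uI_W$, if $W=\{u\}$;
- $\pi_u\pi_vI_W$, if $W=\{u,v\}$ and the two paths meet at an AND;
- $-\pi_u\pi_vI_W$, if they meet at an OR.

Let $\mu_W$ be the skeleton mean of $I_W$. It is a product over the hanging subtrees. Hence $\mu_{\{u\}}\ge n^{-c}$ by (A2), and $\mu_{\{u,v\}}\ge\mu_{\{u\}}\mu_{\{v\}}\ge n^{-2c}$. Although these means are small, Lemma 4 gives a small *relative* error.

**Lemma 7.** $\mathrm{Stab}_\rho(I_W-\mu_W)\le n^{-1/(2c)}\mu_W^2$.

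*Proof.* The function $I_W$ depends only on the ORs of the groups, with $W$ removed. In the skeleton these ORs are independent, and each is false with probability in $[0.1,0.4]$. Let $\mathrm{Stab}'$ denote stability with respect to the normalized ORs. Each of them has $\mathrm{Stab}_\rho$ at most $\rho$, and different monomials in them share no monomial in the terms. So $\mathrm{Stab}_\rho\le\mathrm{Stab}'_\rho$. Using (1) with $q=10c^2$,
$$\mathrm{Stab}'_\rho(I_W-\mu_W)\le\frac\rho\sigma\,\mathrm{Stab}'_\sigma(I_W)\le\frac\rho\sigma\,\mu_W^{2-2/q}\le\frac\rho\sigma\,n^{0.4/c}\mu_W^2 .$$
The lemma follows since $\rho=n^{-1/c}\log n$. $\square$

**Step 1: Find the terms.** Write $f=A_u+\pi_uI_{\{u\}}z_u$. Apply Lemma 5 to $A_u$, and apply Lemmas 4 and 7 with $Z=z_u\chi_S$. Whp, whenever $|S|\le2s$ and $|S\cap V_u|\ge s_0$,
$$\hat f(S)=\pi_u\mu_{\{u\}}p_u\Big(\prod_{i\in S}e_{u,i}+o(1)\Big).\tag{2}$$

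Call a set $S$ of size $s$ a *tag* if $|\hat f(S)|\ge n^{-2c}/2$, and $|\hat f(S)|\ge|\hat f(S')|/2$ for all $S'\subseteq S$ with $|S'|\ge s_0$. By (2), every $s$-subset of a set $V_u$ is a tag. Conversely, by Lemma 6 a tag $S$ has at least $s_0$ variables in some $V_u$. If $S\not\subseteq V_u$, then by (2) it fails the comparison with $S'=S\cap V_u$.

So the tags are exactly the $s$-subsets of the terms. From a tag $S\subseteq V_u$ we obtain every $e_{u,i}$ by rounding $\hat f(S\triangle\{i\})/\hat f(S)$. The sign of $\hat f(S)$ then gives $\pi_u$. Distinct terms whp have distinct variable sets, so removing duplicates leaves the true list of terms.

**Step 2: Find the type of gate at which two terms meet.** Call a pair $u,v$ *testable* if $V_u\cap V_v=\emptyset$. For such a pair, let $S_u$ and $S_v$ be the first $s_0$ variables of each term, and expand $f$ in $z_u,z_v$.

By Lemma 5, each part that lacks $z_u$ or $z_v$ contributes at most $\tau$ to $\hat f(S_u\cup S_v)$. By Lemmas 4 and 7, the remaining part contributes
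$$\pm(1+o(1))\,\pi_u\pi_v\,\mu_{\{u,v\}}\,p_up_v\prod_{i\in S_u}e_{u,i}\prod_{i\in S_v}e_{v,i},$$
with sign $+$ for AND and $-$ for OR. Its magnitude is at least $n^{-4c}/2$, far above $\tau$. Thus whp we learn the type of every testable pair.

**Step 3: Recover the tree.** A read-once formula is determined by these types [Gur77, CLS81]. We check that the missing pairs do no harm.

Groups have size at least $n^{1/c}$, and two terms share a variable with probability $O(\log^2n/n)$. By a Chernoff bound, whp each term is testable with at least nine tenths of every group. Hence the testable pairs within one group form a connected graph, and so do the testable pairs between any two groups.

We claim that the testable pairs meeting exactly at a given gate connect all the terms below it. These terms form a union of groups. If there is one group, its terms are the children of the gate and the claim holds. Otherwise, the pairs of distinct groups that meet at this gate form a complete multipartite graph with at least two parts. That graph is connected, so the claim holds again.

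It follows that below an OR gate, the testable OR-pairs form a connected graph, while the components of the testable AND-pairs are exactly the term sets of its children. The same holds with AND and OR exchanged. Recursing from the root recovers the formula and proves Theorem 2. $\square$

## 6 Learning the Lowest Levels of a Majority Formula

We turn to Theorem 1. The algorithm first recovers the function $g_u$, up to sign, at every node $u$ of a suitable constant height $t$. It then assembles these functions.

> **Algorithm 1. Learning a majority formula**
>
> 1. Find the tags.
> 2. From each pair of disjoint tags, try to read a Boolean function.
> 3. Keep the functions read from many disjoint pairs. These are the nodes of height $t$.
> 4. Fix their signs, and join them in triples level by level (Section 7).

**Repeated leaves.** Within a given set of leaves, call a leaf *repeated* if its variable also labels another leaf of the set. Whp every union of at most three blocks has at most $r=12c$ repeated leaves. To see this, expose the labels one at a time. The probability that $6c$ of them hit an earlier variable is at most $(9n^{-0.8})^{6c}$, and there are at most $n^{3c}$ unions. The leaves that are not repeated carry independent uniform bits.

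A few leaves cannot control a tall subtree. In a skeleton of height $h$, each leaf is pivotal with probability $2^{-h}$. Fix at most $r$ leaves and choose the others at random. Summing over the fixed leaves and their settings gives
$$\Pr[\text{the value depends on the setting of the fixed leaves}]\le r2^{r-h}.\tag{3}$$

**Parameters.** Choose a constant $t_0$ such that $3^{t_0}\ge s$ and
$$\eta:=r2^{r-t_0}\le\frac1{1000r}.$$
Let $Q=r3^{t_0}+1$. Choose a constant $t$ such that $3^{t-t_0}\ge Q+r$ and
$$2^{s_0/2}(13/16)^{t/2}+2\sqrt{r2^{r-t}}\le2^{-r}/100.\tag{4}$$
Let $K=2\cdot3^{t_0}+3^t$.

If $d\le t$, we search all labelings for one consistent with the examples. This succeeds because distinct functions of constantly many variables differ with constant probability. So assume $d>t$, and hence $H>t$.

Let $\gamma(S)$ be $2^d$ times the empirical estimate of $\hat f(S)$. Our sample gives $\gamma(S)=2^d\hat f(S)+o(1)$ for all $|S|\le K$. These numbers describe individual blocks.

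**Lemma 8.** *Whp the following holds for all $S$ with $s\le|S|\le K$. If $S\subseteq V_U$ for a block $U$, then $\gamma(S)=2^H\hat g_U(S)+o(1)$. If $S$ lies in no block, then $\gamma(S)=o(1)$.*

*Proof.* This is immediate if $H=d$. Otherwise, by Lemma 6 we need only consider sets with $|S\cap V_U|\ge s_0$ for some block $U$. Write
$$f=A_U+B_Ug_U,\qquad B_U=\prod\frac{1-g_ag_b}2,$$
where $(a,b)$ runs over the $d-H$ pairs of siblings hanging off the path from $U$ to the root. Lemma 5 gives $|\hat A_U(S)|\le\tau$.

The skeleton mean of $B_U$ is $\mu=2^{H-d}$, and
$$\mathrm{Stab}_\rho(B_U-\mu)\le\mu^2\big((1+\rho^2)^d-1\big)\le2d\rho^2\mu^2.$$
Lemma 4 with $Z=g_U\chi_S$ now gives
$$2^d\hat f(S)=2^H\hat g_U(S)+O\big(n^\delta2^H\rho\sqrt d+2^d\tau\big).$$
The error is $o(1)$ because $\rho=4^{-H}\log n$. Finally, $\hat g_U(S)=0$ unless $S\subseteq V_U$. $\square$

The rest of this section is deterministic, and "repeated" means repeated within the block under discussion.

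**Step 1: Find the tags.** Let $\kappa=2^{t_0-(3^{t_0}-1)/2}$. A *tag* is a set $L$ of $3^{t_0}$ variables with $|\gamma(L)|\ge3\kappa/4$.

In a block $U$, call a variable *tainted* if it occurs in a subtree of height $t_0$ that contains a repeated leaf. There are fewer than $Q$ tainted variables. A subset of $V_U$ is *clean* if it has no tainted variable. Each variable of a clean set labels just one leaf of $U$, so we identify the set with its leaves.

**Lemma 9.** *A clean set of size $3^{t_0}$ is a tag if and only if it is the leaf set of a node of height $t_0$.*

*Proof.* For a set $T$ of leaves, let $\mathrm{anc}(T)$ be the number of gates of $U$ that have a leaf of $T$ below them. By the formula for Maj, the coefficient of $T$ in the skeleton of $U$ is $0$ or $\pm2^{-\mathrm{anc}(T)}$. It is nonzero when $T$ is the leaf set of a node.

For clean $L$, the coefficient $\hat g_U(L)$ is a signed sum of skeleton coefficients of sets $L\cup E$, where $E$ consists of repeated leaves. A nonempty $E$ adds at least $t_0$ ancestors. So the summands with $E\ne\emptyset$ total at most $\eta2^{-\mathrm{anc}(L)}$ in absolute value.

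Counting ancestors at each height gives $\mathrm{anc}(L)\ge(3^{t_0}-1)/2+H-t_0$, with equality exactly when $L$ is the leaf set of a node. Thus $2^H|\hat g_U(L)|$ is at least $(1-\eta)\kappa$ in that case, and at most $(1+\eta)\kappa/2$ otherwise. Apply Lemma 8. $\square$

Tags that are not clean may be spurious, and the learner cannot recognize them. Step 3 deals with this.

**Step 2: Read a node from tags in its siblings.** Let $S$ be the union of two disjoint tags. For each $V$ disjoint from $S$ with $|V|\le3^t$, define
$$\Phi_V=\kappa^{-2}\sum_{R\subseteq V}\gamma(S\cup R)\chi_R .$$
Choose $V$ to maximize
$$\mathbb E|\Phi_V|-\beta|V|,\qquad\text{where }\beta=3^{-t}\,2^{-t-3^t}.$$
If this $V$ satisfies $\frac34\le2^t\,\mathbb E|\Phi_V|\le\frac32$, the *reading* of the pair is the function $\operatorname{sign}\Phi_V$, considered up to negation. Otherwise the pair has no reading.

**Lemma 10.** *(a) If a pair has a reading, then one block contains both tags and all variables on which the reading depends.*

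*(b) Let two clean tags of a block lie below two different children of a gate, and let $u$ be the third child. The pair has a reading if and only if $u$ has height $t$. In that case the reading is $\pm g_u$.*

*Proof.* (a) If $S$ lies in no block, Lemma 8 gives $\Phi_V=o(1)$, so there is no reading. If $S\subseteq V_U$, deleting from $V$ the variables outside $V_U$ changes $\Phi_V$ by $o(1)$. The penalty therefore forces $V\subseteq V_U$.

(b) Let $h\ge t_0$ be the height of $u$. The variables of $S$ occur nowhere else in the block $U$, so we can extract their coefficient by the chain rule. Each tag contributes $\pm2^{-(3^{t_0}-1)/2}$. The gate where the tags meet contributes $-g_u/2$. There are
$$J=2(h-t_0)+(H-h-1)$$
other gates of $U$ above the two tagged nodes. Each contributes the indicator that its two off-path children disagree. Let $I$ be the product of these indicators. Lemma 8 gives
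$$\Phi_V=\pm2^{J-h}\,\mathbb E[Ig_u\mid x_V]+o(1).\tag{5}$$

Treat the repeated leaves as free bits. Let $I_0$ indicate that $I=1$ for all their settings, and let $I_1$ indicate that $I=1$ for some setting. Then $I_0\le I\le I_1$, and $I_0$ involves no variable of $V_u$.

Both $I_0$ and $I_1$ are products of $J$ independent indicators, all but $r$ of which have mean $1/2$. The off-path children have height at least $t_0$. So by (3), the exceptional means lie between $2(\frac12-\eta)^2$ and $2(\frac12+\eta)^2$. Therefore
$$0.99\le2^J\,\mathbb EI_0\le2^J\,\mathbb EI\le2^J\,\mathbb EI_1\le1.01.$$

By (5),
$$\mathbb E|\Phi_V|=2^{J-h}\max_g\mathbb E[I\,g\,g_u]+o(1),$$
where $g$ ranges over Boolean functions of $x_V$. The maximum is at most $\mathbb EI$. It equals $\mathbb EI$ when $V$ contains the set $V^*$ of variables on which $g_u$ depends. Note that $V^*$ is disjoint from $S$ and has size at most $3^h$.

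If $h>t$, every $V$ has $2^t\,\mathbb E|\Phi_V|\le0.51$. If $h<t$, comparison with $V^*$ shows that the chosen $V$ has $2^t\,\mathbb E|\Phi_V|\ge1.98-2^{-3^t}-o(1)>3/2$. In both cases there is no reading.

Now let $h=t$, and suppose $V$ misses some $i\in V^*$. Flipping $x_i$ changes neither $g$ nor $I_0$. It changes $g_u$ on an event of probability at least $2^{1-3^t}$, which is independent of $I_0$. Hence
$$\mathbb E[I\cdot\mathbf 1(g\ne g_u)]\ge2^{-3^t}\,\mathbb EI_0 .$$
So $\mathbb E|\Phi_V|$ falls short of $\mathbb E|\Phi_{V^*}|$ by at least $1.98\cdot2^{-t-3^t}-o(1)$, which exceeds the largest possible penalty $3^t\beta$. A proper superset of $V^*$ gains only $o(1)$ and pays at least $\beta$ more.

Thus the algorithm chooses $V^*$, which passes the test. Since $\mathbb E[I\mid x_{V^*}]\ge\mathbb EI_0$ everywhere, (5) gives $\operatorname{sign}\Phi_{V^*}=\pm g_u$. $\square$

**Step 3: Vote.** Accept a function if it depends on more than $r$ variables and is the reading of $Q$ mutually disjoint pairs of tags.

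**Lemma 11.** *Up to sign, the accepted functions are exactly the $g_u$ with $u$ of height $t$, and these functions are distinct.*

*Proof.* Every node of height $t$ has at least $3^{t-t_0}-r\ge Q$ clean tags below it. Pairing those in the two siblings of $u$ gives $Q$ disjoint pairs with reading $\pm g_u$.

Let $L$ be a clean tag below $u$, in the block $U$. Then $\hat g_U(L)\ne0$, and the variables of $L$ enter $U$ only through $u$. So $g_u$ depends on at least $3^{t_0}>r$ variables and is accepted. Two nodes of height $t$ share at most $r$ variables, so their functions are distinct even up to sign.

Conversely, let $g$ be accepted. Two blocks share at most $r$ variables, so by Lemma 10(a) all $Q$ of its pairs lie in the same block. That block has fewer than $Q$ tainted variables, so one of the pairs is clean. By Lemmas 9 and 10(b), $g=\pm g_u$ for a node $u$ of height $t$. $\square$

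All three steps enumerate objects of constant size, so they take polynomial time.

## 7 Learning the Upper Levels

It remains to arrange the nodes of height $t$ into a tree. Their plain correlations with $f$ are contaminated by other occurrences of their variables. We remove this effect by discarding low degrees. Let
$$\varphi_u=\sum_{|S|\ge s_0}\hat g_u(S)\chi_S .$$

This loses very little of $g_u$. Let $g'$ be obtained from $g_u$ by putting fresh variables at its repeated leaves. By (3), $\|g_u-g'\|_2\le2\sqrt{r2^{r-t}}$. A level of majority gates maps a correlation $\alpha$ to
$$\psi(\alpha)=(3\alpha+\alpha^3)/4,$$
and $\psi(\alpha)\le13\alpha/16$ on $[0,1/2]$. So the Fourier weight of $g'$ below degree $s_0$ is at most $2^{s_0}\,\mathrm{Stab}_{1/2}(g')\le2^{s_0}(13/16)^t$. By (4), $\|g_u-\varphi_u\|_2\le2^{-r}/100$. Consequently
$$\big|\mathbb E[g_u\varphi_u\mid\text{any setting of at most $r$ variables}]-1\big|\le0.01.\tag{6}$$

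For a set $W$ of one or three nodes of height $t$, let $\ell(W)$ be the number of gates strictly above some node of $W$. Put $\omega(W)=1$ if $|W|=1$. Put $\omega(W)=-1$ if the three nodes lie in the subtrees of three different children of one gate. Otherwise put $\omega(W)=0$.

**Lemma 12.** *Whp, for all such $W$,*
$$\Big|\,2^{\ell(W)}\,\mathbb E\Big[f\prod_{u\in W}\varphi_u\Big]-\omega(W)\Big|\le0.1 .$$

*Proof.* Expand $f$ multilinearly in $(g_u)_{u\in W}$. A part that lacks $g_u$ contributes $\mathbb E[Z\varphi_u]$, where $Z=O(1)$ is determined by labels outside $u$. By Lemma 5 this is $O(\tau)$, which is negligible since $2^{\ell(W)}\le8^d\le n^{2c}$.

The coefficient of $\prod_{u\in W}g_u$, multiplied by $2^{\ell(W)}$, has one factor for each gate above $W$. That factor is
$$1-g_ag_b,\qquad-g_a,\qquad\text{or}\qquad-1,$$
according as one, two or three of the gate's children lead to $W$. Here $a,b$ denote its other children. In the skeleton the factors are independent, and their product has mean $\omega(W)$.

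Let $P$ be the product of the factors from gates above height $H$. Let $Z$ be the product of the remaining factors and $\prod_{u\in W}g_u\varphi_u$. Then $Z$ is determined by the at most three blocks that meet $W$, and $P$ is a function of the other blocks.

To estimate $\mathbb EZ$, condition on the variables repeated within the union of those blocks. The subtrees appearing in $Z$ become independent. All but $r$ of the off-path subtrees are unbiased, and by (3) the others have mean at most $2\eta$ in absolute value. Together with (6), this shows that $|P_\emptyset\,\mathbb EZ-\omega(W)|\le0.05$. It also shows that $\mathbb E|Z|=O(1)$.

If $H=d$, then $P=1$ and we are done. Otherwise $\mathrm{Stab}_\rho(P-P_\emptyset)$ is at most $\rho(1+\rho^2)^{3d}$ when $P$ has a factor $-g_a$, and at most $(1+\rho^2)^{3d}-1$ when it does not. Both bounds are $O(\rho)$, so Lemma 4 gives $\mathbb E[PZ]=P_\emptyset\,\mathbb EZ+o(1)$. $\square$

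*Proof of Theorem 1.* The products $\prod_{u\in W}\varphi_u$ belong to a fixed family of polynomially many bounded functions. So whp our sample estimates all the expectations in Lemma 12 to within $o(N^{-2})=o(8^{-d})$.

Lemma 11 provides each $g_u$ up to sign, and the case $|W|=1$ of Lemma 12 determines that sign.

Suppose the nodes of height $t$ have been partitioned according to their ancestor at height $h$, starting with $h=t$. Choose a representative from each class, and let $W$ consist of three representatives. Put $\ell_h=3(h-t)+(d-h)$.

If the three ancestors are siblings, then $\ell(W)=\ell_h$, and the expectation has magnitude at least $0.9\cdot2^{-\ell_h}$. Otherwise $\ell(W)\ge\ell_h+1$, and its magnitude is at most $0.55\cdot2^{-\ell_h}$. We can therefore identify the sibling triples and move up one level.

At the root we have a majority tree over the $g_u$ that computes $f$. Finally, we express each $g_u$ as a labeled tree of height $t$ by exhaustive search. $\square$

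## 8 Low-Degree Polynomials Do Not Approximate These Formulas

Our algorithm looks only at Fourier coefficients of constant degree. Nevertheless, a deep random majority formula has almost no Fourier weight below nearly linear degree. So the low-degree algorithm of [LMN93] needs nearly exponential time on it.

**Lemma 13.** *If $d\ge11\ln n$ and $k=n/(2\ln n)$, then $f\sim\mathcal M(d)$ satisfies $\mathbb E\sum_{|S|\le k}\hat f(S)^2\le8/n$.*

*Proof.* For fixed $x,x'$, the expectation of $f(x)f(x')$ over the labels is the $d$-th iterate of the odd increasing map $\psi$ at $\langle x,x'\rangle/n$. We have $1-\psi(\alpha)\ge\frac{19}{16}(1-\alpha)$ on $[1/2,1]$, and $\psi(\alpha)\le\frac{13}{16}\alpha$ on $[0,1/2]$. So this expectation is at most $1/n$ whenever $x\ne x'$.

Take $x$ uniform, and obtain $x'$ by flipping each coordinate with probability $1/(2k)$. Then
$$\mathbb E\sum_S(1-1/k)^{|S|}\hat f(S)^2\le1/n+\Pr[x=x']\le2/n.$$
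The lemma follows since $(1-1/k)^k\ge1/4$. $\square$

## 9 Conclusions

Random labels make formulas learnable well beyond depth two, even in a class that is cryptographically hard in the worst case. Our results do not cover every shape. Theorem 1 needs a complete tree, and Theorem 2 needs wide DNFs at the bottom. In both, no single leaf has much influence on a large subformula. We do not know whether every polynomial-size AND/OR tree with random labels can be learnt in polynomial time.

The number of examples in Theorem 1 is a fixed polynomial in $N$ and $\log n$, but the exponent of the running time grows exponentially with $c$. We leave open whether the running time can also be made a fixed polynomial in $n$ and $N$.
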